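\documentclass[11pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\diag}{diag}

\title{The heavy traffic limit of the Multiclass Discriminatory Processor Sharing queue, with and without state space collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a critically loaded single-server queue with several job classes, Markovian feedback and class-dependent processor-sharing weights, under diffusion scaling. The arrivals obey a functional central limit theorem with a continuous limit, the service times satisfy the classical convergence criterion for triangular arrays, and the scaled initial data converge. We prove that, away from time zero, the measure-valued process of residual service times converges to a continuous process on the invariant manifold. Its level is the unique solution of a pathwise equation driven by the limiting workload, which may jump. The level equals the workload if and only if a Lindeberg-type condition holds and no initial job has macroscopic size. The diffusion approximation of Ghazali, Ben Tahar and Ezzidani, which assumes equal weights, $4+\theta$ moments and a start on the invariant manifold, is a special case.
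\end{abstract}

\section{Introduction}

One server is shared by jobs of $K$ classes. Class $k$ has a weight $g_k$, and each job present is served at a rate proportional to the weight of its class. A job that finishes a service either leaves or returns at once, in a class chosen by a Markovian rule. We refer to this model as the Multiclass Discriminatory Processor Sharing (MDPS) queue. With equal weights it is the multiclass processor sharing queue of \cite{BJ,GBE}.

\subsection{Literature and contribution}

The measure-valued fluid model of the $GI/GI/1$ processor sharing (PS) queue was developed in \cite{GPW,PW}. Gromoll \cite{Gro} combined it with the method of Bramson \cite{Br} and Williams \cite{Wi} to prove \emph{state space collapse}: in heavy traffic, the measure of residual service times is a deterministic function of the workload. Ben Tahar and Jean-Marie \cite{BJ} obtained the fluid limit with several classes and feedback. The corresponding diffusion limit is due to Ghazali, Ben Tahar and Ezzidani \cite[Theorem 3.1]{GBE}, and it is the result we improve. Both \cite{Gro} and \cite{GBE} assume equal weights, renewal arrivals, service times with $4+\theta$ bounded moments, and an initial state asymptotically on the invariant manifold.

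For one class and Poisson arrivals, Lambert, Simatos and Zwart \cite{LSZ} proved convergence of the queue length under a second moment assumption, in the regime where the workload has a Brownian limit. They use a link with branching processes and local times of L\'evy processes. The local times of L\'evy processes having both positive jumps and a Gaussian part are studied by Xu \cite{Xu}. For unequal weights, steady-state heavy traffic results with Poisson arrivals are given in \cite{Gri,VAN}, and process-level state space collapse for exponential job sizes is studied in \cite{KKLW}. Loeser \cite{Loe} recently obtained a diffusion approximation with weights and general distributions for an overloaded queue with reneging, which is a different regime.

We strengthen the theorem of \cite{GBE} in three ways.
\begin{enumerate}
\item We find the limit also when state space collapse fails. The moment assumption is replaced by the classical condition for the centered sums of the service times to converge, and the initial state may contain jobs as large as the workload. The workload limit can then jump. The queue length limit stays continuous and solves an equation that we show to be pathwise uniquely solvable.
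\item Within this setting we give a necessary and sufficient condition for the conclusion of \cite{GBE} to hold away from time zero.
\item The weights are arbitrary, the arrivals need only satisfy a functional central limit theorem with a continuous limit, and for convergence away from time zero the initial state need not be near the invariant manifold.
\end{enumerate}
To our knowledge the first two results are new even for one class. We also know of no earlier process-level diffusion limit for the critical discriminatory PS queue with general service times. We do not treat several stations, nor a fixed service law of infinite variance, which calls for another scaling.

\subsection{Methodology and results}

In the $r$th queue, time is scaled by $r^2$ and mass by $r$. Jobs of size of order $r$ are too few to be seen in the scaled state descriptor $\wh\mu^r$, but they hold a positive share of the workload. Theorem \ref{thm:main} says that $\wh\mu^r\Rightarrow\Delta X^*$ away from time zero, where $\Delta$ is a linear lifting map and $X^*$ is the work held by the other jobs. If $W^*$ is the limiting workload, and the large jobs have arrival times $t_j$, sizes $x_j$ and weights $c_j$, then
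\[
W^*(t)=X^*(t)+\sum_{t_j\le t}\bigl(x_j-c_j\,s(t_j,t)\bigr)^+,\qquad X^*\,ds=m\,dt,
\]
where $m$ is an explicit constant and $s$ is the service given per unit of weight. Infinitely many large jobs may be present at once.

We use cumulative service as a clock, as in \cite{GPW,PW}, and we attach to each job its whole route, as in \cite{BJ,GBE}. We do not use shifted fluid limits. The proof has three steps.

First, we show that the work held by jobs of size $o(r)$ is approximately the convolution of a monotone kernel with the occupation measure of the clock. This work varies slowly, because the workload converges.

Second, we invert the convolution, with bounds that depend on the integral of the kernel but not on its tail. This step replaces the higher moments. It shows that $\wh\mu^r$ collapses onto the work of the jobs of size $o(r)$.

Third, we pass to the limit in the dynamics of the large jobs, and prove uniqueness for the displayed equation by a maximum principle.

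\subsection{Organization of the paper}

Section \ref{sec:model} describes the queue and the limit model. The assumptions and the main results are in Section \ref{sec:results}, and the proofs are in Section \ref{sec:proof}. The inversion lemma is proved in Appendix \ref{app:A} and the collapse estimate in Appendix \ref{app:B}.

\subsection{Notations}

We keep the notation of \cite{GBE} where possible. Thus $\mathcal K=\{1,\dots,K\}$, $e$ is the row vector of ones, $e_l$ is the $l$th unit column vector, and a prime denotes transposition. We write $\chi(x)=x$ and $\langle f,\mu\rangle=\int f\,d\mu$. The space $\mathcal M^K$ of $K$-tuples of finite measures on $\R_+$ carries the maximum $\mathbf d$ of the Prokhorov distances of the components. Path spaces $\mathbf D$ carry the $J_1$ topology. We put $\|f\|_T=\sup_{t\le T}|f(t)|$ and
\[
\mathbf w_T(f,h)=\sup\{|f(t)-f(t')|:\ t,t'\le T,\ |t-t'|\le h\}.
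\]
The index $r$ runs through a sequence tending to infinity. Estimates are meant for large $r$, and constants $c,C$ do not depend on $r$.

\section{The Multiclass Queueing Model}\label{sec:model}

\subsection{Primitive data and initial conditions}

Exogenous arrivals are counted by a $K$-dimensional process $E$ with $E(0)=0$ and nominal rate vector $\alpha$. Batches are allowed. Class $k$ has service time law $\nu_k$ on $(0,\infty)$. The routing matrix $P$ is substochastic with spectral radius less than one. Put
\[
Q=(I-P')^{-1},\qquad \lambda=Q\alpha,\qquad H^k=\diag(P'e_k)-P'e_ke_k'P .
\]
Only the ratios of the weights matter, so we assume $\min_kg_k=1$. We put $g^*=\max_kg_k$ and $G=\diag(g_k)$.

Each job has an \emph{itinerary} $\omega=((k_1,v_1),\dots,(k_N,v_N))$, listing its successive classes and service times. Its \emph{size} is $V=\sum_nv_n$. Under the law $\PP_l$, the route $k_1=l,k_2,\dots,k_N$ is a Markov chain with matrix $P$. Given the route, the $v_n$ are independent with laws $\nu_{k_n}$. For a function $f$ of the itinerary we write
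\[
\A[f]=\sum_l\alpha_l\,\EE_l[f].
\]
An exogenous job of class $l$ has an itinerary of law $\PP_l$. These itineraries are independent of each other, of $E$ and of the initial jobs.

There are finitely many initial jobs. Their first pairs $(k_1,v_1)$ have an arbitrary joint law. Given these pairs and $E$, their itineraries are continued independently by the rule above.

\subsection{Queueing equations}

Let $Z_k(t)$ be the number of class $k$ jobs at time $t$, and let $Y(t)=\sum_kg_kZ_k(t)$. A class $k$ job is served at rate $g_k/Y(t)$. The \emph{clock}
\[
S(t)=\int_0^t\frac{du}{Y(u)\vee1}
\]
is continuous and strictly increasing. Its speed during idle periods has no effect on the queue. Job $i$ arrives at time $U_i$, with $U_i=0$ for initial jobs, and its \emph{age} at time $t\ge U_i$ is $S(t)-S(U_i)$.

Put $d_n=\sum_{n'\le n}v_{n'}/g_{k_{n'}}$. At an age $a\in[d_{n-1},d_n)$ a job is in class $k_n$, with residual service time $g_{k_n}(d_n-a)$. It leaves at age $d_N\le V$. Let $R(a)$ be its total remaining work at age $a$, future visits included. Then $R(0)=V$, and $R$ decreases with slope in $[-g^*,-1]$ until it vanishes. Moreover
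\begin{equation}\label{eq:intR}
\int_0^\infty R(a)\,da=\sum_n\frac{v_n^2}{2g_{k_n}}+\sum_{n<n'}\frac{v_nv_{n'}}{g_{k_n}} .
\end{equation}
The \emph{state descriptor} $\mu(t)\in\mathcal M^K$ has, in its $k$th component, a unit atom at the residual service time of each class $k$ job present. The \emph{workload} is
\[
W(t)=\sum_{i:\,U_i\le t}R_i\bigl(S(t)-S(U_i)\bigr).
\]

\subsection{Limit model and its solutions}

An \emph{input} is a pair $(w,\xi)$ of the following kind. The path $w\in\mathbf D([0,\infty),\R_+)$ has no negative jumps, and $\xi=\sum_j\delta_{(t_j,x_j,c_j)}$ is a point measure on $\R_+\times(0,\infty)\times\{g_1,\dots,g_K\}$. The atoms with $t_j>0$ correspond one-to-one to the jumps of $w$, with $x_j=w(t_j)-w(t_j-)$. The other atoms satisfy $\sum_{t_j=0}x_j\le w(0)$. Point measures on this space carry the vague topology. An interval $[t',t]$, possibly a single point, is \emph{busy} if $\inf_{[t',t]}w>0$.

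\begin{definition}\label{def:sol}
Let $m>0$. A \emph{solution} for the input $(w,\xi)$ is a pair $(X,s)$ such that:
\begin{itemize}
\item[i)] $X:\R_+\to\R_+$ is continuous;
\item[ii)] on busy intervals $s(t',t)$ is finite, nonnegative, additive and continuous, and $s(t',t)=\infty$ if $[t',t]$ is not busy;
\item[iii)] the following equations hold:
\begin{align}
w(t)&=X(t)+\sum_{t_j\le t}\bigl(x_j-c_js(t_j,t)\bigr)^+ &&\text{for all }t\ge0,\label{eq:lim1}\\
\int_{t'}^tX(u)\,s(t',du)&=m\,(t-t') &&\text{for every busy }[t',t].\label{eq:lim2}
\end{align}
\end{itemize}
\end{definition}

\section{Heavy traffic Results}\label{sec:results}

Consider a sequence of MDPS queues indexed by $r$, with fixed classes and weights. Objects of the $r$th queue carry a superscript $r$, which we omit on the attributes of individual jobs. From now on, $Q$, $\lambda$, $H^k$, $\PP_l$ and $\A$ refer to the limiting parameters in \eqref{A1}.

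\subsection{Scaling}

For $f=\mu,Z,Y,W$ let $\wh f^r(t)=f^r(r^2t)/r$. Let also
\[
\wh E^r(t)=\frac{E^r(r^2t)-\alpha^rr^2t}{r},\qquad \wh S^r(t',t)=\frac{S^r(r^2t)-S^r(r^2t')}{r}.
\]
The \emph{main visit} of an initial job is its first visit, and that of an exogenous job is its first visit of maximal service time. For job $i$, put $t_i=U_i/r^2$ and $x_i=V_i/r$, and let $c_i$ be its weight during its main visit. Let $\xi^r=\sum_i\delta_{(t_i,x_i,c_i)}$, and let $\xi^r_0$ be the part of this sum due to initial jobs.

\subsection{Heavy traffic conditions}

We assume that
\begin{equation}\label{A1}
\alpha^r\to\alpha,\qquad P^r\to P,\qquad \nu^r_k\stackrel{w}{\longrightarrow}\nu_k,
\end{equation}
where $P$ has spectral radius less than one and $\nu_k(\{0\})=0$. Define finite measures $\Theta^r_k$ on $\R_+$ by $\langle f,\Theta_k^r\rangle=\int f(v/r)(v\wedge r)^2\,\nu_k^r(dv)$. We assume that there are finite measures $\Theta_k$ on $\R_+$ with
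\begin{equation}\label{A2}
\Theta_k^r\stackrel{w}{\longrightarrow}\Theta_k,\qquad k\in\mathcal K .
\end{equation}
Let $\beta_k^r=\langle\chi\wedge r,\nu_k^r\rangle$, $M^r=\diag(\beta^r_k)$ and $\rho^r=eM^r\lambda^r$. The heavy traffic condition is
\begin{equation}\label{A3}
r(1-\rho^r)\to\sigma\in\R .
\end{equation}
Finally, we assume that
\begin{equation}\label{A4}
\bigl(\wh Z^r(0)\bigr)_r\text{ is tight},\qquad \bigl(\wh E^r,\wh W^r(0),\xi_0^r\bigr)\Rightarrow(E^*,W_0,\xi_0),\qquad E^*\text{ is continuous}.
\end{equation}

Given \eqref{A1}, condition \eqref{A2} is the classical criterion for a sum of $\lfloor r^2\rfloor$ service times, centered and divided by $r$, to converge in law; see \cite[Chapter 15]{Kal}. It holds along subsequences whenever the second moments are bounded. Likewise, the initial data in \eqref{A4} converge along subsequences whenever $\wh W^r(0)$ is tight.

Put
\[
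\beta_k=\langle\chi,\nu_k\rangle,\qquad \beta_k^{(2)}=\Theta_k(\{0\}),\qquad J_k(dx)=1_{\{x>0\}}(x\wedge1)^{-2}\,\Theta_k(dx),
\]
and $M=\diag(\beta_k)$, $M^{(2)}=\diag(\beta_k^{(2)})$, $\Lambda=\diag(\lambda_k)$. By \eqref{A2}, the service times truncated at $r$ are bounded in $L^2$. Hence $\beta^r_k\to\beta_k$ and $eM\lambda=1$. Fatou's lemma gives $\langle\chi^2,\nu_k\rangle\le\beta_k^{(2)}$, and also
\[
X_0:=W_0-\int x\,d\xi_0\ge0 .
\]

We now describe the limiting input. Let $\Phi^*,\zeta_1,\dots,\zeta_K$ be independent of each other and of $(E^*,W_0,\xi_0)$. Here $\Phi^*$ is a driftless Brownian motion with covariance matrix $\sum_k\lambda_kH^k$, and $\zeta_k$ is a L\'evy process with
\[
\log\EE\exp(iz\zeta_k(1))=-\tfrac12\bigl(\beta_k^{(2)}-\beta_k^2\bigr)z^2+\int\bigl(\exp(izx)-1-iz(x\wedge1)\bigr)J_k(dx).
\]
Define
\begin{align*}
L^*(t)&=\sum_k\zeta_k(\lambda_kt)+eMQ\bigl(E^*(t)+\Phi^*(t)\bigr)-\sigma t,\\
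W^*(t)&=W_0+L^*(t)+\sup_{u\le t}\bigl(W_0+L^*(u)\bigr)^- .
\end{align*}
Let $\xi^*$ consist of $\xi_0$ and of one atom $(t,x,g_k)$ for each jump of $\zeta_k(\lambda_k\cdot)$, where $t$ is the time and $x$ the size of the jump. The $\zeta_k$ are independent and have no negative jumps, so $(W^*,\xi^*)$ is almost surely an input.

\subsection{Main Result}

\begin{definition}
Let $\nu_k^e(dx)=\beta_k^{-1}\nu_k((x,\infty))\,dx$. The \emph{lifting map} $\Delta:\R_+\to\mathcal M^K$ is
\[
\Delta w=\frac wm\,G^{-1}M\Lambda\nu^e,\qquad m=e\Bigl(\tfrac12M^{(2)}+MP'QM\Bigr)G^{-1}\lambda .
\]
The initial states are \emph{well prepared} if $\wh\mu^r(0)\Rightarrow\Delta X_0$ jointly with \eqref{A4}, and either $X_0=0$ almost surely or $\beta_k^{(2)}=\langle\chi^2,\nu_k\rangle$ for all $k$.
\end{definition}

Definition \ref{def:sol} is always used with this value of $m$.

\begin{theorem}\label{thm:main}
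Assume \eqref{A1}--\eqref{A4}. Almost surely, the input $(W^*,\xi^*)$ has exactly one solution $(X^*,s^*)$, and $X^*$ is a measurable function of the input. For every $t_0>0$,
\[
(\wh W^r,\wh\mu^r)\Rightarrow(W^*,\Delta X^*)\quad\text{in }\mathbf D([0,\infty),\R_+)\times\mathbf D([t_0,\infty),\mathcal M^K).
\]
If the initial states are well prepared, this also holds for $t_0=0$.
\end{theorem}

In particular, $\wh Z_k^r\Rightarrow\lambda_k\beta_kX^*/(mg_k)$ on the same time intervals.

\begin{theorem}\label{thm:iff}
Assume \eqref{A1}--\eqref{A4}. The following are equivalent.
\begin{itemize}
\item[(a)] $\wh\mu^r\Rightarrow\Delta W^*$ in $\mathbf D([t_0,\infty),\mathcal M^K)$ for every $t_0>0$.
\item[(b)] $\sup_{t_0\le t\le T}\mathbf d\bigl(\wh\mu^r(t),\Delta\wh W^r(t)\bigr)\Rightarrow0$ for all $0<t_0<T$.
\item[(c)] $r^2\nu_k^r((\eps r,\infty))\to0$ for every $\eps>0$ and every $k$ with $\lambda_k>0$, and the largest size of an initial job, divided by $r$, tends to $0$ in probability.
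\end{itemize}
When they hold, $X^*=W^*$.
\end{theorem}

\begin{remark}[The Brownian case]\label{rem:BM}
Suppose that \eqref{A1} holds and the squared service times are uniformly integrable, as they are for fixed laws of finite variance. Then \eqref{A2} holds with $\Theta_k=\langle\chi^2,\nu_k\rangle\delta_0$, and the truncation changes $\rho^r$ by $o(1/r)$. If $E^*$ is a driftless Brownian motion with covariance matrix $\Pi$, independent of $W_0$, then $W^*$ is a reflected Brownian motion with drift $-\sigma$ and variance
\[
\Gamma=\sum_k\lambda_k\bigl(\beta^{(2)}_k-\beta_k^2\bigr)+eMQ\Bigl(\Pi+\sum_k\lambda_kH^k\Bigr)Q'Me' .
\]
Under the assumptions of \cite{GBE} we are in this case, with $G=I$ and $\xi_0=0$. The law of large numbers gives $\wh\mu^r(0)\Rightarrow cM\Lambda\nu^e$ and $W_0=cm$ for a constant $c$, so the initial states are well prepared. Thus Theorem \ref{thm:main} contains \cite[Theorem 3.1]{GBE}.
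\end{remark}

\begin{remark}[Two examples]
Let $K=1$ and let $\nu$ have finite variance. For $\nu^r=(1-r^{-1})\nu+r^{-1}\delta_{\sqrt r}$, the tail condition in (c) holds, but $\beta^{(2)}=\langle\chi^2,\nu\rangle+1$. So the lifting map is not determined by $\nu$. For $\nu^r=(1-r^{-2})\nu+r^{-2}\delta_r$, the second moments have the same limit as in the first example, but $J=\delta_1$ and state space collapse fails.
\end{remark}

\begin{remark}[One large job]
In the setting of Remark \ref{rem:BM}, let $\sigma=0$ and $\Gamma>0$, and let $W_0$ and $\xi_0=\delta_{(0,x,c)}$ be deterministic. Let $X/\sqrt\Gamma$ be the Bessel process of dimension $1+2cm/\Gamma$ driven by $L^*/\sqrt\Gamma$, with $X(0)=W_0-x$. With $s(t',t)=m\int_{t'}^tdu/X(u)$ we have $X(t)=W_0-x+L^*(t)+cs(0,t)$. So \eqref{eq:lim1}--\eqref{eq:lim2} hold until $cs(0,t)=x$. By Proposition \ref{prop:unique}, the limiting queue length is a multiple of this Bessel process until the large job is completed.
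\end{remark}

\section{Proof of the main result}\label{sec:proof}

We assume \eqref{A1}--\eqref{A4} throughout. By \eqref{A1}, the route length $N$ has a geometric tail, uniformly in large $r$. Also $\PP^r_l\to\PP_l$ weakly on the disjoint union of the spaces $(\mathcal K\times\R_+)^N$. From \eqref{A2}, conditioning on the route, we get
\begin{equation}\label{eq:mom}
\nu_k^r((v,\infty))\le Cv^{-2}\quad(0<v\le r),\qquad \EE_l^r[(V\wedge r)^2]\le C .
\end{equation}

\subsection{The workload and the large jobs}

\begin{proposition}\label{prop:input}
We have $(\wh W^r,\xi^r)\Rightarrow(W^*,\xi^*)$. Moreover, for every $T$,
\[
\gamma_T^r:=\max_{i:\,t_i\le T}\ \sup_{a\ge0}\bigl|r^{-1}R_i(ra)-(x_i-c_ia)^+\bigr|\Rightarrow0 .
\]
\end{proposition}

\begin{proof}
We may give the exogenous jobs their service times, in order of arrival, from $K$ independent i.i.d.\ sequences $(v_k(n))_{n\ge1}$ that are independent of the routes, the arrivals and the initial jobs. Let $\wh\zeta_k^r(t)=r^{-1}\sum_{n\le r^2t}(v_k(n)-\beta_k^r)$. The function
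\[
f_z(x)=\frac{\exp(izx)-1-iz(x\wedge1)}{(x\wedge1)^2},\qquad f_z(0)=-\frac{z^2}2,
\]
is bounded and continuous, and $\EE\exp(izv_k(1)/r)=1+iz\beta_k^r/r+r^{-2}\langle f_z,\Theta_k^r\rangle$. Taking logarithms gives $\wh\zeta_k^r(1)\Rightarrow\zeta_k(1)$. For random walks, convergence at time one implies $J_1$ convergence to the L\'evy process \cite[Theorem 16.14]{Kal}. So $\wh\zeta_k^r\Rightarrow\zeta_k$.

Let $\mathbf n$ be the vector of visit counts of a route started at $l$. With $e_{k_{N+1}}=0$,
\[
(I-P')\mathbf n=e_l+\sum_{n\le N}(e_{k_{n+1}}-P'e_{k_n}),
\]
and the summands are martingale differences. So $\mathbf n$ has mean $Qe_l$ and covariance $Q(\sum_kQ_{kl}H^k)Q'$, and similarly in the $r$th queue. Let $\mathcal N^r(t)$ be the sum of these vectors over the exogenous jobs with $t_i\le t$. Donsker's theorem for triangular arrays and a random time change give
\[
\wh{\mathcal N}^r(t):=r^{-1}\bigl(\mathcal N^r(t)-\lambda^rr^2t\bigr)\Rightarrow Q\bigl(E^*(t)+\Phi^*(t)\bigr).
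\]
By independence, this holds jointly with \eqref{A4} and with the convergence of the $\wh\zeta^r_k$.

The server does not idle while there is work, so $\wh W^r$ is the reflection of
\[
\wh W^r(0)+\sum_k\wh\zeta_k^r\bigl(r^{-2}\mathcal N_k^r(t)\bigr)+eM^r\wh{\mathcal N}^r(t)-r(1-\rho^r)t .
\]
In the $J_1$ topology, composition is continuous when the limiting time change is continuous and strictly increasing, addition is continuous at paths without common jumps, and reflection is continuous \cite{Wh}. A term with $\lambda_k=0$ tends to zero, since $\zeta_k(0+)=0$. Hence $\wh W^r\Rightarrow W^*$. The jump measures of the $\wh\zeta_k^r$ converge jointly with these processes, and $r^{-2}\mathcal N_k^r(t)\to\lambda_kt$. So the point measure with an atom $(t_i,v/r,g_k)$ for each \emph{visit} $(k,v)$ of each exogenous job $i$ converges to $\xi^*-\xi_0$, jointly with $(\wh W^r,\xi_0^r)$.

To pass from visits to jobs, let $V^\circ$ be the total service time of a job outside its main visit, and let $\eps\le1$. If an exogenous job has $V^\circ>\eps r$, then two of its service times exceed $\eps r/N$. By \eqref{eq:mom} this has probability at most $C(\eps r)^{-4}\EE^r_lN^6$. For an initial job, the conditional probability of $V^\circ>\eps r$ is at most $C(\eps r)^{-2}$. There are $O_P(r^2)$ exogenous jobs with $t_i\le T$ and $O_P(r)$ initial jobs. Hence $\max_{t_i\le T}V_i^\circ/r\Rightarrow0$. This gives the convergence of $\xi^r$. It also gives the last claim, because $\gamma_T^r\le(2+g^*)\max_{t_i\le T}V_i^\circ/r$.
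\end{proof}

For $\eta>0$, let $X^{r,\eta}(t)$ be the part of $\wh W^r(t)$ held by the jobs with $x_i\le\eta$. Then
\begin{equation}\label{eq:split}
X^{r,\eta}=W^{r,\eta}+B^{r,\eta},\qquad W^{r,\eta}(t)=\wh W^r(t)-\sum_{t_i\le t,\ x_i>\eta}x_i,
\end{equation}
where $rB^{r,\eta}(t)$ is the service received by time $r^2t$ by the jobs with $x_i>\eta$.

\begin{lemma}\label{lem:match}
Consider sample paths such that $(\wh W^r,\xi^r)$ converges to an input $(w,\xi)$. Choose increasing homeomorphisms $\varphi_r$ of $\R_+$ with $\varphi_r\to\mathrm{id}$ and $\wh W^r\circ\varphi_r\to w$ locally uniformly. Let $T\ge0$, and let $\eta>0$ differ from all the sizes $x_j$ in $\xi$. For large $r$, the jobs with $x_i>\eta$ and $t_i\le\varphi_r(T)$ can be matched with the atoms with $x_j>\eta$ and $t_j\le T$, so that $t_i=\varphi_r(t_j)$, $c_i=c_j$ and $x_i\to x_j$. Moreover
\begin{equation}\label{eq:osc}
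\lim_{h\to0}\limsup_r\mathbf w_T(W^{r,\eta},h)\le\eta .
\end{equation}
\end{lemma}

\begin{proof}
Take $T'>T$ different from all $t_j$. The sizes $x_i$ with $t_i\le T'$ are at most $\|\wh W^r\|_{T'}$, which is bounded. So vague convergence gives a matching on $[0,T']$ with $(t_i,x_i,c_i)\to(t_j,x_j,c_j)$. If $t_i>0$, then $\wh W^r$ jumps by more than $\eta$ at $t_i$, so $w$ jumps by more than $\eta/2$ at $\varphi_r^{-1}(t_i)$. Such jump times are positive and locally finite, and $\varphi_r^{-1}(t_i)\to t_j$. Hence $t_i=\varphi_r(t_j)$ for large $r$; this is also clear if $t_i=0$. It follows that $W^{r,\eta}\circ\varphi_r$ converges locally uniformly to a path whose jumps are at most $\eta$, which gives \eqref{eq:osc}.
\end{proof}

\subsection{Collapse onto the work of the ordinary jobs}

The next theorem takes the place of state space collapse. It is proved in Appendix \ref{app:B}, from the results above and Appendix \ref{app:A}.

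\begin{theorem}\label{thm:ssc}
There is a deterministic sequence $\eta_r\to0$, with $r\eta_r^2\to\infty$, for which the following holds. Let $X^r=X^{r,\eta_r}$ and $\theta_r=\inf\{t:\wh S^r(0,t)\ge2\sqrt{\eta_r}\}$. Then $\theta_r\Rightarrow0$, and for all $T,\eps>0$,
\begin{gather}
\lim_{\eta\to0}\limsup_r\PP\bigl(\|X^{r,\eta}-X^r\|_T>\eps\bigr)=0,\label{eq:medium}\\
\sup_{\theta_r\le t\le T}\mathbf d\bigl(\wh\mu^r(t),\Delta X^r(t)\bigr)\Rightarrow0 .\label{eq:ssc}
\end{gather}
If the initial states are well prepared, the supremum in \eqref{eq:ssc} may be taken over $[0,T]$.
\end{theorem}

We call the jobs with $x_i\le\eta_r$ \emph{ordinary}. Since $eM\lambda=1$, \eqref{eq:ssc} implies that
\[
\varpi_T^r:=\sup_{\theta_r\le t\le T}|m\wh Y^r(t)-X^r(t)|\Rightarrow0 .
\]

\subsection{Uniqueness and existence for the limit model}

\begin{proposition}\label{prop:unique}
An input has at most one solution. More generally, two pairs that satisfy Definition \ref{def:sol} on an interval $[0,T)$ agree on that interval.
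\end{proposition}

\begin{proof}
Let $(X,s)$ and $(\tilde X,\tilde s)$ be two such pairs. Write $\varrho_j(t)=(x_j-c_js(t_j,t))^+$, and define $\tilde\varrho_j$ in the same way. Let $[a,b]\subset[0,T)$ be busy. Put $z=0$ if no interval $[t',a]$ with $t'<a$ is busy, and $z=w(a)$ otherwise. We claim that
\begin{equation}\label{eq:comp}
s(a,t)\le\tilde s(a,t)+z,\qquad a\le t\le b .
\end{equation}
Suppose not. For some $\eps>0$, the function $s(a,\cdot)-(1+\eps)\tilde s(a,\cdot)$ then reaches $z+\eps$. Let $t>a$ be the first time it does so. Then $s(a,t)>z$ and
\begin{equation}\label{eq:first}
s(u,t)>(1+\eps)\tilde s(u,t),\qquad a\le u<t .
\end{equation}
If $t_j<a$, then $\varrho_j(t)=0$. Indeed, either $[t_j,t]$ is not busy, or $\varrho_j(a)\le w(a)=z<c_js(a,t)$. Together with \eqref{eq:first}, this shows that $\varrho_j(t)\le\tilde\varrho_j(t)$ whenever $t_j<t$, with strict inequality unless $\tilde\varrho_j(t)=0$. By \eqref{eq:lim1},
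\[
X(t)+\sum_{t_j<t}\varrho_j(t)=w(t-)=\tilde X(t)+\sum_{t_j<t}\tilde\varrho_j(t).
\]
So either $X(t)>\tilde X(t)$, or $X(t)=\tilde X(t)=w(t-)>0$. In both cases $(1+\eps)X>\tilde X\ge0$ at $t$, and hence on some interval $[u,t]$ with $a\le u<t$. By \eqref{eq:lim2}, $X\,ds=\tilde X\,d\tilde s$. Therefore
\[
s(u,t)=\int_u^t\frac{\tilde X}{X}\,d\tilde s\le(1+\eps)\tilde s(u,t),
\]
contrary to \eqref{eq:first}. This proves \eqref{eq:comp}.

Now let $[t',t]$ be busy. By \eqref{eq:comp} and symmetry, $|s(t',t)-\tilde s(t',t)|\le2z$ for every $a\le t'$ such that $[a,t]$ is busy. Let $a_*$ be the infimum of these $a$. If $[a_*,t]$ is busy, take $a=a_*$, for which $z=0$. Otherwise $w(a_*)=0$ by right continuity, and $z\le w(a)\to0$ as $a\downarrow a_*$. Thus $s=\tilde s$, and \eqref{eq:lim1} gives $X=\tilde X$.
\end{proof}

\begin{proposition}\label{prop:det}
Consider sample paths such that $(\wh W^r,\xi^r)$ converges to an input $(w,\xi)$, $\theta_r\to0$, and for every $T$,
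\begin{equation}\label{eq:hyp}
\gamma_T^r\to0,\qquad\varpi_T^r\to0,\qquad\lim_{\eta\to0}\limsup_r\|X^{r,\eta}-X^r\|_T=0 .
\end{equation}
Then $(w,\xi)$ has a solution $(X,s)$, and $X^r\to X$ locally uniformly.
\end{proposition}

\begin{proof}
Throughout, $\eta$ differs from all the sizes in $\xi$.

\emph{Step 1: the clock.} Fix $T,\eps>0$. We show that there is $h>0$ such that, for large $r$,
\begin{equation}\label{eq:clock}
t'\le t\le T\wedge(t'+h),\quad \wh W^r(t')\ge\eps\quad\Longrightarrow\quad\wh S^r(t',t)\le2\eps .
\end{equation}
Choose $\eta<\eps/8$ with $\limsup_r\|X^{r,\eta}-X^r\|_T<\eps/8$. By \eqref{eq:osc}, choose $h<\eps^2/(2m)$ with $\mathbf w_T(W^{r,\eta},h)\le2\eta$ for large $r$.

Let $t',t$ be as on the left of \eqref{eq:clock}, and let $u\in[t',t]$ satisfy $\wh S^r(t',u)\ge\eps$. Between $t'$ and $u$, each job present at $t'$ either leaves or receives scaled service at least $\eps$. So $B^{r,\eta}$ increases by at least $\eps\wedge(\wh W^r(t')-X^{r,\eta}(t'))$. By \eqref{eq:split}, $X^{r,\eta}(u)\ge\eps-2\eta$. Also $u\ge\theta_r$, because $\eps>2\sqrt{\eta_r}$. Hence $m\wh Y^r(u)\ge\eps/2$.

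If $\wh S^r(t',t)>2\eps$, the scaled clock advances by at least $\eps$ on the set of these $u$. Since $du=\wh Y^r\,d\wh S^r$ there, we get $t-t'\ge\eps^2/(2m)>h$. This proves \eqref{eq:clock}.

\emph{Step 2: compactness.} With $h$ as in \eqref{eq:clock}, any job $i$ receives scaled service at most $2g^*\eps$ in an interval $[t',t]\subset[0,T]$ of length at most $h$. Indeed, at time $t'\vee t_i$ either the whole workload is below $\eps$, or \eqref{eq:clock} applies. Now take any $\eta$, and let $n_\eta$ bound the number of jobs with $x_i>\eta$ and $t_i\le T$. By \eqref{eq:split} and \eqref{eq:osc},
\[
\lim_{h\to0}\limsup_r\mathbf w_T(X^r,h)\le2\limsup_r\|X^{r,\eta}-X^r\|_T+\eta+2g^*\eps\,n_\eta .
\]
Letting $\eps\to0$ and then $\eta\to0$ shows that the left side is zero. Also $0\le X^r\le\wh W^r$.

Take $\varphi_r$ as in Lemma \ref{lem:match}. By \eqref{eq:clock}, the functions $\wh S^r(\varphi_r(\cdot),\varphi_r(\cdot))$ are bounded and asymptotically equicontinuous on each busy interval. There is a countable family of busy intervals such that every busy interval lies in one of them. By the Arzel\`a--Ascoli argument, any subsequence has a further subsequence along which
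\[
X^r\to X\ \text{ locally uniformly},\qquad\wh S^r(\varphi_r(t'),\varphi_r(t))\to s(t',t)\ \text{ uniformly on each busy interval}.
\]
Put $s=\infty$ on the other intervals. Then i) and ii) of Definition \ref{def:sol} hold.

\emph{Step 3: the equations.} Let $[t',t]$ be busy. For large $r$ the queue is nonempty on $[\varphi_r(t'),\varphi_r(t)]$, so $du=\wh Y^r\,d\wh S^r$ there. The part of this interval before $\theta_r$ has length $o(1)$ and clock increment at most $2\sqrt{\eta_r}$. On the rest, $|m\wh Y^r-X^r|\to0$ uniformly. So the integral of $X^r\,d\wh S^r$ over the interval tends to $m(t-t')$, which gives \eqref{eq:lim2}.

Fix $t$ and $\eta$. Let job $i$ be matched with an atom such that $x_j>\eta$ and $t_j\le t$. If $[t_j,t]$ is busy, the scaled remaining work of this job at $\varphi_r(t)$ tends to $(x_j-c_js(t_j,t))^+$, because $\gamma^r_{t+1}\to0$. If not, that work is at most the infimum of $\wh W^r$ on $[\varphi_r(t_j),\varphi_r(t)]$, which tends to $0$. Thus
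\[
\Bigl|w(t)-X(t)-\sum_{t_j\le t,\ x_j>\eta}(x_j-c_js(t_j,t))^+\Bigr|\le\limsup_r\|X^{r,\eta}-X^r\|_{t+1}.
\]
Letting $\eta\to0$ gives \eqref{eq:lim1}. By Proposition \ref{prop:unique}, the limit does not depend on the subsequence.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:iff}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For positive integers $n,T$, let $b^r_{n,T}=1\wedge\|X^{r,1/n}-X^r\|_T$. By Proposition \ref{prop:input} and Theorem \ref{thm:ssc}, any subsequence has a further subsequence along which
\[
\bigl(\wh W^r,\ \xi^r,\ \theta_r\wedge1,\ (\gamma_T^r,\varpi_T^r)_T,\ (b^r_{n,T})_{n,T}\bigr)
\]
converges in law. By Skorokhod's representation theorem we may assume almost sure convergence. We extend the probability space so that it carries the whole queues, with their conditional laws given these variables.

The limits $b_{n,T}$ are nonincreasing in $n$. They tend to $0$ in probability by \eqref{eq:medium}, hence almost surely. Since $X^{r,\eta}$ is monotone in $\eta$, \eqref{eq:hyp} holds almost surely. By Proposition \ref{prop:det}, the input $(W^*,\xi^*)$ has a solution $(X^*,s^*)$, and $X^r\to X^*$ locally uniformly.

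We now use the Yamada--Watanabe argument. Take two such constructions, along the same or different subsequences. Couple them so that they share $(W^*,\xi^*)$ and are conditionally independent given it. By Proposition \ref{prop:unique}, the two limits agree almost surely. So the conditional law of $X^*$ given $(W^*,\xi^*)$ is a point mass that does not depend on the subsequence. Hence $X^*$ is a measurable function of the input, and $(\wh W^r,X^r)\Rightarrow(W^*,X^*)$ along the whole sequence. The theorem now follows from Theorem \ref{thm:ssc} and the continuity of $\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
We have $r^2\nu_k^r((\eps r,\infty))\to J_k((\eps,\infty))$ for all but countably many $\eps$, and the scaled initial sizes are bounded by $\wh W^r(0)$. So (c) says exactly that $\xi^*=0$ almost surely. In that case $X^*=W^*$ by \eqref{eq:lim1}, this process is continuous, and Theorem \ref{thm:main} gives (b). Proposition \ref{prop:input} shows that (b) implies (a), since $W^*$ is almost surely continuous at $t_0$.

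Assume (a). By Theorem \ref{thm:main}, $X^*(t)$ and $W^*(t)$ have the same law for each $t>0$. Since $X^*\le W^*$, they are almost surely equal at all rational $t>0$. But if $\xi^*$ has an atom $(t_j,x_j,c_j)$, then $[t_j,t]$ is busy for $t$ close to $t_j$, and $s^*(t_j,t)\to0$ as $t\downarrow t_j$. By \eqref{eq:lim1}, $X^*<W^*$ on a right neighborhood of $t_j$. Hence $\xi^*=0$ almost surely.
\end{proof}

\appendix

\section{Uniform inversion of monotone kernels}\label{app:A}

The following lemma is a quantitative form of Wiener's Tauberian theorem. Its constant does not depend on how the mass of the kernel is spread over large scales. Fourier estimates for resolvents of convex kernels appear in \cite{SW}. Our proof applies the Carlson--Beurling estimate one dyadic scale at a time. In this appendix only, a hat denotes the Fourier transform, $\wh f(z)=\int\exp(iza)f(a)\,da$.

\begin{lemma}\label{lem:wiener}
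Let $C_0,c_0>0$, $\eps_0\in(0,1]$ and $b\ge1$. Let $\vartheta$ be a finite measure on $(0,b]$ with $\langle\chi,\vartheta\rangle\le C_0$ and $\vartheta(dx)\ge c_0\,dx$ on $(0,\eps_0]$. Put $F(a)=\vartheta((a,\infty))$ for $a\ge0$, and $F(a)=0$ for $a<0$. For every $\phi\in C_c^\infty(\R)$ there is $\kappa\in L^1(\R)$ such that
\[
\kappa*F=\phi,\qquad\|\kappa\|_{L^1}\le C,\qquad\int_{|a|>\ell}|\kappa(a)|\,da\le C\sqrt{b/\ell}\quad(\ell>0),
\]
where $C$ depends only on $\phi$, $C_0$, $c_0$ and $\eps_0$.
\end{lemma}

\begin{proof}
Let $n$ be the least integer with $2^n\ge b$. For $0\le j\le n$, put $F_j=\int_{x\le2^j}1_{[0,x)}\,\vartheta(dx)$, so that $F_n=F$. We first show that
\begin{equation}\label{eq:lower}
|\wh F_j(z)|\ge\frac{c}{1+|z|},\qquad z\in\R,\quad0\le j\le n .
\end{equation}
By symmetry and continuity we may take $z>0$. We have
\[
\operatorname{Re}\wh F_j(z)=\int_{x\le2^j}\frac{\sin zx}z\,\vartheta(dx),\qquad
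\operatorname{Im}\wh F_j(z)=\int_{x\le2^j}\frac{1-\cos zx}z\,\vartheta(dx).
\]
For $z\ge1$, the imaginary part is at least $c_0z^{-1}\int_0^{\eps_0}(1-\cos zx)\,dx\ge c/z$. For $z<1$, the range $x\le\pi/z$ contributes at least $c_0\eps_0^2/\pi$ to the real part. By the Cauchy--Schwarz inequality and $\sin^2\le2(1-\cos)$, the range $x>\pi/z$ contributes at most
\[
\bigl(2\operatorname{Im}\wh F_j(z)\bigr)^{1/2}\bigl(z^{-1}\vartheta((\pi/z,\infty))\bigr)^{1/2}\le\bigl(C_0|\wh F_j(z)|\bigr)^{1/2}
\]
in absolute value. So $|\wh F_j(z)|+(C_0|\wh F_j(z)|)^{1/2}\ge c_0\eps_0^2/\pi$. This proves \eqref{eq:lower}.

Write $\wh\phi/\wh F=\sum_{j=0}^nh_j$, where
\[
h_0=\frac{\wh\phi}{\wh F_0},\qquad h_j=-\frac{\wh\phi\,(\wh F_j-\wh F_{j-1})}{\wh F_j\wh F_{j-1}}\quad(j\ge1).
\]
Let $q_0=1$ and $q_j=\vartheta((2^{j-1},2^j])$ for $j\ge1$. Then $\sum_j2^jq_j\le1+2C_0$. For $j\ge1$ we have $0\le F_j-F_{j-1}\le q_j1_{[0,2^j]}$. By Plancherel's theorem, $\wh F_j-\wh F_{j-1}$ and its derivative have $L^2$ norms at most $Cq_j2^{j/2}$ and $Cq_j2^{3j/2}$. The derivative of $\wh F_j$ is bounded by $2^jC_0$, and $\wh\phi$ is a Schwartz function. With \eqref{eq:lower}, this gives, for all $j\ge0$,
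\[
\|h_j\|_{L^2}\le Cq_j2^{j/2},\qquad\|dh_j/dz\|_{L^2}\le Cq_j2^{3j/2}.
\]
Let $\kappa_j$ be the inverse Fourier transform of $h_j$. Plancherel's theorem and the Cauchy--Schwarz inequality give
\[
\int_{|a|\le2^j}|\kappa_j|\le C2^jq_j,\qquad\int_{|a|>\ell}|\kappa_j|\le C2^jq_j\sqrt{2^j/\ell}.
\]
Taking $\ell=2^j$ shows that $\|\kappa_j\|_{L^1}\le C2^jq_j$. Since $2^n\le2b$, the function $\kappa=\sum_j\kappa_j$ has the required properties.
\end{proof}

\section{Proof of Theorem \ref{thm:ssc}}\label{app:B}

\subsection{A uniform law of large numbers}

Fix $T>0$ and $A\ge1$. For a function $f$ of the itinerary and $1\le b\le r$, let
\[
D^r(f,b)=\sup_{\mathcal I}\frac1r\Bigl|\sum_{i:\,U_i\in\mathcal I}f(\omega_i)-|\mathcal I|\,\A^r[f]\Bigr|,
\]
where $\mathcal I$ ranges over the subintervals of $(0,r^2T]$ of length at most $Abr$.

\begin{lemma}\label{lem:lln}
Suppose that $0\le f\le b$ and $\max_l\EE_l^r[f^2]\le C_1$. On the event $\{\|\wh E^r\|_T\le A\}$,
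\[
D^r(f,b)\le\mathbf w_T(\wh E^r,2Ab/r)\sum_l\EE_l^r[f]+\tilde D,
\]
where $\tilde D\ge0$ satisfies $\EE\tilde D\le C(b/r)^{1/4}$. The constant depends on $A$, $T$ and $C_1$, but not on $f$ or $b$.
\end{lemma}

\begin{proof}
In the arrival stream $l$, replace $f(\omega_i)$ by $\EE_l^r[f]$. What remains is bounded by the first term. The replacement error is a centered sum over at most $n=\lceil Cbr\rceil$ consecutive indices among the first $Cr^2$. Cut these indices into $O(r/b)$ blocks of length $n$. Each such sum is at most four times the largest absolute partial sum within a block. By Doob's inequality, the fourth moment of the largest partial sum in one block is at most $C(nb^2+n^2)\le Cr^2b^2$. Summing over the blocks gives $Cr^3b$. Take the fourth root, divide by $r$, and sum over $l$.
\end{proof}

Write $u_t=S^r(r^2t)$. Let $\tau^r$ be the image under $S^r$ of $r^{-1}$ times Lebesgue measure on $[0,r^2T]$, and put
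\[
\Omega_A^r=\Bigl\{\|\wh E^r\|_T\le A,\ \ \|\wh W^r\|_T\le A,\ \ \sup_u\tau^r([u,u+1])\le A\Bigr\}.
\]
Fix $\eps_0\in(0,1]$ such that $2c_0:=\A[R(\eps_0)\wedge1]>0$.

\begin{lemma}\label{lem:good}
$\lim_{A\to\infty}\liminf_r\PP(\Omega_A^r)=1$.
\end{lemma}

\begin{proof}
Let $f=R(\eps_0)\wedge1$, so that $\A^r[f]\to2c_0$. Suppose that $\tau^r([u,u+\eps_0])\ge A$ for some $u$. Then the clock advances by at most $\eps_0$ on a time interval of length $Ar$. At the end of that interval, each job that arrived during it has remaining work at least $f(\omega_i)$. So $\|\wh W^r\|_T\ge A\,\A^r[f]-D^r(f,1)$. By Lemma \ref{lem:lln} and the continuity of $E^*$, this has probability at most
\[
\PP(\|\wh E^r\|_T>A)+\PP(\|\wh W^r\|_T\ge Ac_0)+o(1).
\]
Both norms are tight, and a unit interval is covered by $\lceil1/\eps_0\rceil$ intervals of length $\eps_0$.
\end{proof}

It therefore suffices to argue on $\Omega^r_A$ for fixed $A$, which we do from now on. Constants may depend on $A$ and $T$. The symbol $o_P(1)$ denotes a quantity that tends to zero in probability on $\Omega_A^r$, uniformly in the time variable. On this event,
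\begin{equation}\label{eq:speed}
r|t-t'|\le A(|u_t-u_{t'}|+1)\quad(t,t'\le T),\qquad f*\tau^r\le A\Bigl(f(0)+\int_0^\infty f\Bigr),
\end{equation}
for every $f\ge0$ that is nonincreasing on $\R_+$ and zero on $(-\infty,0)$.

\subsection{The work of the small jobs}

For $\eta\le1$ and $a,u\ge0$, define
\[
F^{r,\eta}(a)=\A^r\bigl[R(a)1_{\{V\le\eta r\}}\bigr],\qquad m^{r,\eta}=\int_0^\infty F^{r,\eta},\qquad R_0^{r,\eta}(u)=\frac1r\sum_{t_i=0,\ x_i\le\eta}R_i(u).
\]
Extend $F^{r,\eta}$ by zero to $a<0$, and put
\[
\mathcal E^{r,\eta}=\sup_{t\le T}\bigl|X^{r,\eta}(t)-R_0^{r,\eta}(u_t)-F^{r,\eta}*\tau^r(u_t)\bigr| .
\]

\begin{lemma}\label{lem:conv}
Let $\eta_r\to0$ be any sequence with $r\eta_r\ge1$. Then $\mathcal E^{r,\eta_r}=o_P(1)$. Moreover, uniformly in $t\le T$, the sum of the $x_i$ over the jobs with $x_i\le\eta_r$ present at time $r^2t$ is at most $C+o_P(1)$.
\end{lemma}

\begin{proof}
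Split the itineraries with $V\le\eta_rr$ into $\mathcal S_0=\{V\le1\}$ and $\mathcal S_j=\{2^{j-1}<V\le2^j\wedge\eta_rr\}$, where $j\ge1$ and $2^j<2\eta_rr$. Let $p_j=\max_l\PP_l^r(\mathcal S_j)$. By \eqref{eq:mom}, $\sum_j4^jp_j\le C$.

Fix $j$ and put $b=2^j$. A job of type $\mathcal S_j$ that is still present has age less than $b$. The exogenous jobs of age less than $b$ arrived in an interval of length at most $Abr$. So the number $\mathcal N_j$ of those of type $\mathcal S_j$ satisfies
\begin{equation}\label{eq:count}
b\,\mathcal N_j/r\le C4^jp_j+D^r(b1_{\mathcal S_j},b).
\end{equation}
Now compare the contributions of type $\mathcal S_j$ to $X^{r,\eta_r}(t)-R_0^{r,\eta_r}(u_t)$ and to $F^{r,\eta_r}*\tau^r(u_t)$. Cut $[0,b)$ into $n$ equal cells, and replace each age by the left end of its cell. This changes $R$ by at most $g^*b/n$. So the first contribution changes by at most $g^*/n$ times the right side of \eqref{eq:count}, and the second by at most $C4^jp_j/n$. Each cell corresponds to an interval of arrival times. After the replacement, the two contributions therefore differ by at most
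\[
\sum_{q=0}^{n-1}D^r\bigl(R(qb/n)1_{\mathcal S_j},b\bigr).
\]
All $n+1$ functions appearing in $D^r$ are at most $b1_{\mathcal S_j}$. Their means are at most $2^jp_j$, and their second moments are at most $C$. Apply Lemma \ref{lem:lln} and sum over $j$. We obtain
\[
\mathcal E^{r,\eta_r}\le\frac Cn+Cn\,\mathbf w_T(\wh E^r,4A\eta_r)+\tilde D,\qquad
\EE\tilde D\le Cn\sum_j(2^j/r)^{1/4}\le Cn\,\eta_r^{1/4}.
\]
Let $r\to\infty$ and then $n\to\infty$ to get the first claim. For the second, sum \eqref{eq:count} over $j$ in the same way, and note that the initial jobs add at most $\wh W^r(0)$.
\end{proof}

Since the sequence $\eta_r$ was arbitrary, Lemmas \ref{lem:good} and \ref{lem:conv} also give
\begin{equation}\label{eq:double}
\lim_{\eta\to0}\limsup_r\PP(\mathcal E^{r,\eta}>\eps)=0,\qquad\eps>0 .
\end{equation}

\begin{lemma}\label{lem:cut}
There is a sequence $\eta_r\to0$, not depending on $T$, such that $r\eta_r^2\to\infty$, $m^{r,\eta_r}\to m$, and \eqref{eq:medium} holds.
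\end{lemma}

\begin{proof}
We compute $m^{r,\eta}$ from \eqref{eq:intR}, for fixed $\eta\le1$. In the second sum we may replace each $v_n$ by $v_n\wedge r$. That sum is then bounded in $L^2$, and $\PP^r_l(V>\eta r)\to0$. So its contribution tends to
\[
\sum_{k,l}\beta_l(P'Q)_{lk}\,\beta_k\lambda_k/g_k=eMP'QMG^{-1}\lambda .
\]
For the first sum, use
\[
\{v_n\le\eta r/2,\ V-v_n\le\eta r/2\}\subset\{V\le\eta r\}\subset\{v_n\le\eta r\}.
\]
Given the route, $V-v_n$ is independent of $v_n$, and it exceeds $\eta r/2$ with probability at most $CN^3(\eta r)^{-2}$. So the class $k$ terms contribute between $(\lambda_k-o(1))\Theta_k^r([0,\eta/2])/(2g_k)$ and $\lambda_k^r\Theta_k^r([0,\eta])/(2g_k)$. By \eqref{A2},
\begin{equation}\label{eq:m}
\lim_{\eta\to0}\limsup_r|m^{r,\eta}-m|=0 .
\end{equation}
Next, for fixed $0<\eta'<\eta$, the portmanteau theorem gives
\begin{equation}\label{eq:iota}
\limsup_r\EE\bigl[1\wedge(R_0^{r,\eta}(0)-R_0^{r,\eta'}(0))\bigr]\le\EE\Bigl[1\wedge\int_{x\le\eta}x\,d\xi_0\Bigr],
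\end{equation}
and the right side tends to $0$ with $\eta$. By a diagonal argument, we can let $\eta_r\to0$ so slowly that $r\eta_r^2\to\infty$, that $m^{r,\eta_r}\to m$, and that \eqref{eq:iota} holds with $\eta'=\eta_r$ for each $\eta\in\{1,\frac12,\frac13,\dots\}$.

For such an $\eta$, the function $F^{r,\eta}-F^{r,\eta_r}$ is nonnegative and nonincreasing on $\R_+$. Its value at $0$ is at most $C/(r\eta_r)$, by \eqref{eq:mom}. So \eqref{eq:speed} gives
\[
\|X^{r,\eta}-X^{r,\eta_r}\|_T\le R_0^{r,\eta}(0)-R_0^{r,\eta_r}(0)+A\bigl(m^{r,\eta}-m^{r,\eta_r}+o(1)\bigr)+\mathcal E^{r,\eta}+\mathcal E^{r,\eta_r}.
\]
Now \eqref{eq:medium} follows from \eqref{eq:double}--\eqref{eq:iota} and monotonicity in $\eta$.
\end{proof}

Fix this sequence, and write
\[
F^r=F^{r,\eta_r},\qquad y^r(t)=X^r(t)/m,\qquad\mathcal R^r(u)=R_0^{r,\eta_r}(u)-y^r(0)\int_u^\infty F^r .
\]
Note that $\mathcal R^r(u)=0$ for $u\ge r\eta_r$. By \eqref{eq:mom} and the tightness of $\wh W^r(0)$,
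\begin{equation}\label{eq:few}
\#\{i:\ t_i\le T,\ x_i>\eta_r\}=O_P(\eta_r^{-2})=o_P(r).
\end{equation}

\subsection{Well prepared initial states}

Fix a class $k$ and a number $x\ge0$ that is not an atom of $\nu_k$. Let $\psi(a)$ be the indicator that, at age $a$, the job is in class $k$ with residual service time greater than $x$. Then
\begin{equation}\label{eq:psi}
\int_0^\infty\A[\psi(a)]\,da=\frac{\lambda_k}{g_k}\int(v-x)^+\nu_k(dv)=\frac{\lambda_k\beta_k}{g_k}\,\nu_k^e((x,\infty)).
\end{equation}
For $h\in(0,1]$, let $\psi^+(a)$ and $\psi^-(a)$ be the supremum and infimum of $\psi$ on $[a,a+h]$. Since $\psi$ has at most $2N$ discontinuities,
\begin{equation}\label{eq:bracket}
\int_0^\infty(\psi^+-\psi^-)\le2Nh,\qquad h\sum_{q\ge0}(\psi^+-\psi^-)(qh)\le4Nh .
\end{equation}

\begin{lemma}\label{lem:prep}
If the initial states are well prepared, then $\sup_{u\ge0}|\mathcal R^r(u)|\Rightarrow0$, and for every $L$,
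\[
\sup_{0\le u\le L}\Bigl|\frac1r\sum_{t_i=0}\psi_i(u)-y^r(0)\int_u^\infty\A[\psi(a)]\,da\Bigr|\Rightarrow0 .
\]
\end{lemma}

\begin{proof}
Let $\omega^{(a)}$ be what remains of an itinerary at age $a$. Define a finite measure $\pi$ on itineraries by $\langle f,\pi\rangle=\A[\int_0^{d_N}f(\omega^{(a)})\,da]$. Under $\pi$, the first pair has law $G^{-1}M\Lambda\nu^e$, by \eqref{eq:psi}. By the Markov property, the itinerary is then continued by the usual rule.

Since $X^{r,\eta}(0)=\wh W^r(0)-\int_{x>\eta}x\,d\xi_0^r$, the hypothesis and \eqref{eq:medium} give $(\wh\mu^r(0),X^r(0))\Rightarrow(\Delta X_0,X_0)$. Let $f$ be bounded and $\pi$-almost everywhere continuous. Given $\mu^r(0)$, the variable $r^{-1}\sum_{t_i=0}f(\omega_i)$ has variance $O_P(1/r)$. Its conditional mean is the sum over classes $l$ of the integral of $f$ against the product of $\wh\mu_l^r(0)$ and the law of a continuation from class $l$. These laws converge weakly. Hence
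\begin{equation}\label{eq:init}
\frac1r\sum_{t_i=0}f(\omega_i)-y^r(0)\langle f,\pi\rangle\Rightarrow0 .
\end{equation}

Take $f=\psi^\pm(qh)$. It is $\pi$-almost everywhere continuous, because $v_1$ has a density under $\pi$ and $\nu_k(\{x\})=0$. Its integral is $\int_{qh}^\infty\A[\psi^\pm(a)]\,da$. Using \eqref{eq:bracket} and letting $h\to0$ gives the second claim.

If $X_0=0$, the first claim follows from $|\mathcal R^r|\le CX^r(0)$. Otherwise $\beta^{(2)}_l=\langle\chi^2,\nu_l\rangle$ for all $l$, so $F(a)=\A[R(a)]$ has integral $m$, by \eqref{eq:intR}. We have $F^r\to F$ pointwise, by weak convergence and \eqref{eq:mom}. By Scheff\'e's lemma, $F^r\to F$ in $L^1$. Apply \eqref{eq:init} to $f=R(0)-R(u)$, which is continuous, at most $g^*u$, and has $\langle f,\pi\rangle=\int_0^uF$. With \eqref{eq:few}, this gives, for each $u$,
\[
R_0^{r,\eta_r}(u)-y^r(0)\int_u^\infty F\Rightarrow0 .
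\]
Both terms are nonnegative and nonincreasing in $u$, and $\int_u^\infty F$ is continuous and vanishes at infinity. So the convergence is uniform in $u$.
\end{proof}

\subsection{Proof of the collapse}

Lemma \ref{lem:cut} gives \eqref{eq:medium}. We use the preceding results with horizon $T+1$. Put $\ell_r=r\sqrt{\eta_r}$. By \eqref{eq:speed}, $\theta_r\le A(2\ell_r+1)/r\to0$. It remains to prove \eqref{eq:ssc}. Let $\mathcal T^r$ be $[0,T]$ if the initial states are well prepared, and $[\theta_r,T]$ otherwise.

\medskip
\emph{Step 1: $X^r$ varies slowly.} We claim that
\begin{equation}\label{eq:slow}
\sup\bigl\{|X^r(t)-X^r(t')|:\ t,t'\le T+1,\ |u_t-u_{t'}|\le\ell_r\bigr\}=o_P(1).
\end{equation}
For such $t,t'$ we have $|t-t'|\le A(\ell_r+1)/r\to0$. Take $\eta$ that is almost surely not a size in $\xi^*$; this excludes only countably many values. By Proposition \ref{prop:input}, Skorokhod's representation theorem and \eqref{eq:osc}, with probability tending to one, $W^{r,\eta}$ changes by at most $2\eta$ between any such $t,t'$. The change in $B^{r,\eta}$ is at most $g^*\sqrt{\eta_r}$ times the number of jobs with $x_i>\eta$ and $t_i\le T+1$, and this number is tight. So \eqref{eq:slow} follows from \eqref{eq:split} and \eqref{eq:medium}, on letting $\eta\to0$.

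\medskip
\emph{Step 2: the clock is locally linear.} Let $\tilde\tau^r$ be the sum of $\tau^r$ and $y^r(0)$ times Lebesgue measure on $(-\infty,0)$. Let $\Psi^r=F^r*\tilde\tau^r$. By \eqref{eq:speed}, $0\le\Psi^r\le C$ on $\R$. By Lemmas \ref{lem:conv} and \ref{lem:cut},
\[
\Psi^r(u_t)=X^r(t)-\mathcal R^r(u_t)+o_P(1)\quad(t\le T+1),\qquad\Psi^r(u)=X^r(0)+o(1)\quad(u<0).
\]
By \eqref{eq:speed}, $u_{T+1}-u_T\ge r/A-1>\ell_r$. If $t\ge\theta_r$ and $|u-u_t|\le\ell_r$, then $u\ge\ell_r\ge r\eta_r$, so $\mathcal R^r(u)=0$. In the well prepared case, $\mathcal R^r=o_P(1)$ on all of $\R_+$, by Lemma \ref{lem:prep}. In both cases \eqref{eq:slow} yields
\begin{equation}\label{eq:flat}
\sup_{t\in\mathcal T^r}\ \sup_{|u-u_t|\le\ell_r}|\Psi^r(u)-X^r(t)|=o_P(1).
\end{equation}

The measure $\vartheta=-dF^r$ on $(0,\infty)$ is carried by $(0,r\eta_r]$, and its first moment is $m^{r,\eta_r}\le C$. On $(0,\eps_0]$ its density is at least $\A^r[1_{\{R(\eps_0)>0,\,V\le r\eta_r\}}]\ge c_0$. So Lemma \ref{lem:wiener} applies with $b=r\eta_r$ and constants independent of $r$. For $\phi\in C_c^\infty(\R)$, it gives $\kappa^r$ with
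\[
\phi*\tilde\tau^r=\kappa^r*\Psi^r,\qquad\int\kappa^r=\frac{\int\phi}{m^{r,\eta_r}},\qquad\|\kappa^r\|_{L^1}\le C,\qquad\int_{|a|>\ell_r}|\kappa^r|\le C\eta_r^{1/4}.
\]
By \eqref{eq:flat}, $\phi*\tilde\tau^r(u_t)=y^r(t)\int\phi+o_P(1)$ uniformly on $\mathcal T^r$. Approximating indicators from above and below, we obtain, for each bounded interval $\mathcal I$,
\begin{equation}\label{eq:linear}
\sup_{t\in\mathcal T^r}\bigl|\tilde\tau^r(u_t-\mathcal I)-y^r(t)|\mathcal I|\bigr|=o_P(1).
\end{equation}

\medskip
\emph{Step 3: counting the jobs.} With $k$, $x$ and $\psi$ as in \eqref{eq:psi},
\[
\wh\mu_k^r(t)((x,\infty))=\frac1r\sum_{t_i\le t}\psi_i(u_t-u_{t_i}).
\]
Fix $L$ and $h\le1$ with $L/h$ an integer, and let $t\in\mathcal T^r$. We split the sum into three parts.

A job that is present at an age of at least $L$ has size at least $L$. By Lemma \ref{lem:conv} and \eqref{eq:few}, these jobs contribute at most $C/L+o_P(1)$.

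Next consider the exogenous jobs of age less than $L$. Those with age in $\mathcal I_q=[qh,(q+1)h)$ arrived in an interval of length $r\tau^r(u_t-\mathcal I_q)\le Ar$. By Lemma \ref{lem:lln} with $b=1$, their total contribution lies, up to $o_P(1)$, between the two sums
\[
\sum_{0\le q<L/h}\tau^r(u_t-\mathcal I_q)\,\A^r[\psi^\pm(qh)].
\]
By \eqref{eq:linear}, $\tau^r(u_t-\mathcal I_q)=y^r(t)h+o_P(1)$ if $(q+1)h\le u_t$. It vanishes if $qh\ge u_t$, and it is at most $Ch+o_P(1)$ for the one remaining value of $q$. By \eqref{eq:bracket}, these jobs contribute
\[
y^r(t)\int_0^{u_t\wedge L}\A^r[\psi(a)]\,da+O(h)+o_P(1).
\]
We may replace $\A^r$ by $\A$ here, because $\int_0^u\psi$ is a bounded continuous function of the itinerary and is $1$-Lipschitz in $u$.

Finally, the initial jobs have age less than $L$ only if $u_t<L$. For large $r$, this happens on $\mathcal T^r$ only in the well prepared case. By Lemma \ref{lem:prep} and \eqref{eq:slow}, they then contribute $y^r(t)\int_{u_t}^\infty\A[\psi(a)]\,da+o_P(1)$.

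Add the three parts, and let $r\to\infty$, then $h\to0$, then $L\to\infty$. By \eqref{eq:psi},
\[
\sup_{t\in\mathcal T^r}\bigl|\wh\mu_k^r(t)((x,\infty))-(\Delta X^r(t))_k((x,\infty))\bigr|=o_P(1).
\]
This holds for $x=0$ and for a dense set of $x$. Since $\nu_k^e$ has no atoms, monotonicity makes it uniform in $x$. None of these measures charges $0$, and $\Delta X^r(t)$ stays in the compact set $\{\Delta w:w\le A\}$. So the convergence holds in the metric $\mathbf d$. This proves \eqref{eq:ssc}, with the supremum over $[0,T]$ in the well prepared case.\qed

\section*{Index of Notation}

\begin{tabular}{lp{11cm}}
$V$, $R(a)$ & Size of a job, and its remaining work at age $a$\\
$\A[f]$ & Mean of $f$ over itineraries, weighted by the arrival rates\\
$Y$, $S$, $u_t$ & Weighted queue length, clock, and $S^r(r^2t)$\\
$(t_i,x_i,c_i)$, $\xi^r$ & Scaled arrival time, scaled size and weight of job $i$, and their point measure\\
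$\beta^{(2)}_k$, $J_k$ & Atom of $\Theta_k$ at zero, and L\'evy measure of class $k$\\
$\Delta$, $m$ & Lifting map and its normalizing constant\\
$X^{r,\eta}$, $X^r$ & Scaled work of the jobs with $x_i\le\eta$, and with $x_i\le\eta_r$\\
$\tau^r$, $F^r$ & Scaled occupation measure of the clock, and kernel of the ordinary jobs
\end{tabular}

\end{document}
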